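\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{problem}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\eqt}{\overset{t}{=}}
\newcommand{\leqt}{\overset{t}{\le}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\rv}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\init}{\textup{init}}
\newcommand{\final}{\textup{final}}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\boxit}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Hidden Time Constants and Resonance\\
for Two-Player LQG Systems on a Long Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
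\maketitle

\begin{abstract}
In the classical LQG problem with time-invariant data, the closed-loop poles tell us how quickly the optimal finite-horizon gains settle. We show that this fails for two controllers with nested information, and we find what replaces it. We assume throughout that the four Riccati recursions of the two-player solution converge to stabilizing limits. First, we bound the settling rate using the closed-loop poles together with $n_1n_2$ further \emph{hidden modes}, where $n_1$ and $n_2$ are the orders of the subsystems. Second, we bound the hidden modes by means of a resultant inequality and obtain a dichotomy. Prescribe nonzero poles for Player~1's local estimator and Player~2's local regulator, and keep the centralized poles away from the unit circle. Then settling can be arbitrarily slow if and only if an estimator pole and a regulator pole have the same modulus. Third, we solve a resonant two-state family asymptotically. All of its closed-loop poles equal $1/2$, and its Riccati recursions settle in $O(\log(1/\eps))$ steps, where $\eps$ is a small input weight and noise variance. Yet on horizons between $\log(1/\eps)$ and $\eps^{-1/2}$, the optimal controller outperforms every time-invariant linear controller by an unbounded factor.
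\end{abstract}

\section{Introduction}\label{sec:intro}

Controllers that run for a long time are usually designed in steady state. For a centralized LQG problem this is easy to justify. The finite-horizon gains come from two Riccati recursions, and these converge at a rate set by the closed-loop poles. A designer who sees fast poles may conclude that a moderate horizon is effectively infinite. For a decentralized problem, the same conclusion raises two questions.
\begin{enumerate}
\item What determines how long the horizon must be before the optimal gains reach their steady state?
\item Can this take arbitrarily long while the poles stay fixed, and does the cost suffer when it does?
\end{enumerate}
We answer these questions for the two-player partially nested LQG problem.

In this problem, one linear system drives another, and the upstream controller (Player~1) passes its measurements to the downstream controller (Player~2). Linear strategies are optimal~\cite{hochu}, and Lessard and Nayyar~\cite{ln} found them on a finite horizon. Their solution uses four Riccati recursions, followed by a linear two-point boundary-value problem that couples an estimator gain to a regulator gain. They remark that the infinite-horizon solution can be obtained by taking limits, but do not analyze the limit. The boundary-value problem has no centralized counterpart, and its dynamics are our subject.

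The infinite-horizon problem was solved in continuous time by Lessard and Lall~\cite{ll}, who proved that the coupled steady-state equations are solvable. Tanaka and Parrilo~\cite{tp} extended the solution to longer chains under a nonsingularity assumption, and reported that the coupled equations are usually well conditioned for random data. A recent finite-horizon method for other partially nested structures appears in~\cite{youzhang}. To our knowledge, no convergence rate for the coupled gains has been given.

Convergence to a steady state in the interior of a long horizon is known as the turnpike property. It is well understood in centralized control~\cite{tz} and has been established for certain LQG games~\cite{cj}. General results on decay of sensitivity~\cite{dms,saz} give rates in terms of condition numbers. Such rates deteriorate as controls become cheap and sensors become accurate. One of our bounds depends only on pole locations. Time-varying feedback is also known to remove some decentralized fixed modes~\cite{am}. Our example has a similar flavor, but it has no fixed modes, and a time-invariant controller is optimal for it on the infinite horizon.

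The paper makes three contributions, all for time-invariant data whose Riccati recursions converge to stabilizing limits. In Section~\ref{sec:structure}, we identify the hidden modes and prove a turnpike theorem. For scalar subsystems with nonzero poles, the hidden decay rate obeys the hyperbolic law of cosines. In Section~\ref{sec:bounds}, we bound the hidden time constants in any dimension. In Section~\ref{sec:resonance}, we prove the resonance dichotomy for nonzero poles. We also find, for a resonant two-state family, the limiting law by which the optimal cost per step rises from $0$ to its steady-state value $3$ as the horizon grows.

\section{Notation}\label{sec:notation}

We adopt the conventions of~\cite{ln}. Random vectors are bold. The relation $\rv x_+\eqt A\rv x+\rv w$ means $\rv x_{t+1}=A\rv x_t+\rv w_t$ for $0\le t\le T-1$, and $\sum_t$ runs over the same range. Blocks of a partitioned matrix are indexed by subscripts or superscripts, and $I=\bmat{E_1&E_2}$ is a partitioned identity of the appropriate size. For a sequence of square matrices, $A_M(k,t):=A_{M,k-1}\cdots A_{M,t}$, with $A_M(t,t):=I$.

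Spaces of matrices carry the Frobenius inner product, $\|\cdot\|$ is the operator norm, and $*$ denotes the adjoint. The letter $c$ stands for positive constants that do not depend on $t$ or $T$. We measure the slowness of a mode $\zeta$ with $|\zeta|=e^{-\gamma}<1$ by its \emph{time constant}
\[
\tau(\zeta):=\frac{1+|\zeta|}{1-|\zeta|}=\coth(\gamma/2).
\]

\section{Problem statement}\label{sec:problem}

The plant is
\[
\rv x_+\eqt A\rv x+B\rv u+\rv w,\qquad \rv y\eqt C\rv x+\rv v,
\]
where $A,B,C$ are constant $2\times2$ block-lower-triangular matrices and $\rv x^i$ has dimension $n_i\ge1$. The initial state and the pairs $(\rv w_t,\rv v_t)$ are independent zero-mean Gaussian vectors, with covariances $\Sigma_\init$ and $\left[\begin{smallmatrix}W&U^\tp\\U&V\end{smallmatrix}\right]$, where $V>0$. Player~1 chooses $\rv u^1_t$ from $\rv y^1_{0:t-1}$, and Player~2 chooses $\rv u^2_t$ from $\rv y_{0:t-1}$. Together they minimize
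\[
\ee\biggl(\sum_t\bmat{\rv x\\\rv u}^\tp\bmat{Q&S\\S^\tp&R}\bmat{\rv x\\\rv u}
+\rv x_T^\tp P_\final\rv x_T\biggr),
\]
where the weights are constant and positive semidefinite, and $R>0$. The minimum is denoted $\mathcal J_T$.

The centralized Riccati recursions start from $\Sigma_0=\Sigma_\init$ and $P_T=P_\final$:
\begin{align*}
\Sigma_+&\eqt A\Sigma A^\tp-L\Theta L^\tp+W,&
L&\eqt-(A\Sigma C^\tp+U^\tp)\Theta^{-1},&
\Theta&\eqt C\Sigma C^\tp+V,\\
P&\eqt A^\tp P_+A-K^\tp\Omega K+Q,&
K&\eqt-\Omega^{-1}(B^\tp P_+A+S^\tp),&
\Omega&\eqt B^\tp P_+B+R.
\end{align*}
Replacing all data in the first line by their $11$ blocks defines Player~1's \emph{local estimator} $(\Gamma,M,\theta)$ in place of $(\Sigma,L,\Theta)$. Replacing all data in the second line by their $22$ blocks defines Player~2's \emph{local regulator} $(F,J,\omega)$ in place of $(P,K,\Omega)$. Let
\[
A_M:=A_{11}+MC_{11},\quad A_J:=A_{22}+B_{22}J,\quad
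\Delta:=\Gamma-\Sigma^{11},\quad \Phi:=F-P^{22}.
\]
We will use the following known solution.

\begin{thm}[{\cite[Thms.~10 and~12]{ln}}]\label{thm:known}
An optimal policy is
\begin{equation}\label{eq:policy}
\begin{aligned}
\hat{\rv z}_+&\eqt(A+BK)\hat{\rv z}-\hat L(\rv y-C\hat{\rv z}),&\hat{\rv z}_0&=0,\\
\rv z_+&\eqt A\rv z+B\rv u-L(\rv y-C\rv z),&\rv z_0&=0,\\
\rv u&\eqt K\hat{\rv z}+\hat K(\rv z-\hat{\rv z}),
\end{aligned}
\qquad
\hat L\eqt\bmat{M&0\\\lambda&0},\quad \hat K\eqt\bmat{0&0\\\kappa&J}.
\end{equation}
Here $(\Psi,\Pi,\kappa,\lambda)$ solves the boundary-value problem with $\Psi_0=\Sigma_\init^{21}$, $\Pi_T=P_\final^{21}$, and
\begin{equation}\label{eq:bvp}
\begin{aligned}
\Psi_+&\eqt GA_M^\tp+U_{12}^\tp M^\tp+W_{21},&\qquad
\lambda&\eqt-(GC_{11}^\tp+U_{12}^\tp)\theta^{-1},\\
\Pi&\eqt A_J^\tp H+J^\tp S_{12}^\tp+Q_{21},&
\kappa&\eqt-\omega^{-1}(B_{22}^\tp H+S_{12}^\tp),
\end{aligned}
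\end{equation}
where $G\eqt A_J\Psi+B_{22}\kappa\Delta+A_{21}\Gamma-B_{22}J\Sigma^{21}$ and
$H\eqt\Pi_+A_M+\Phi_+\lambda C_{11}+F_+A_{21}-P_+^{21}MC_{11}$.
Moreover, let $\hat A:=A+B\hat K+\hat LC$, and define $\tilde\Sigma_0=0$, $\tilde P_T=0$,
\[
\tilde\Sigma_+\eqt\hat A\tilde\Sigma\hat A^\tp+(\hat L-L)\Theta(\hat L-L)^\tp,\qquad
\tilde P\eqt\hat A^\tp\tilde P_+\hat A+(\hat K-K)^\tp\Omega(\hat K-K).
\]
Then $\tilde\Sigma E_1=\left[\begin{smallmatrix}\Delta\\\Psi-\Sigma^{21}\end{smallmatrix}\right]$ and $E_2^\tp\tilde P=\bmat{\Pi-P^{21}&\Phi}$.
\end{thm}

Let $\rv d:=\rv z-\hat{\rv z}$ and let $\rv n:=\rv y-C\rv z$ be the centralized innovation, which is white with covariance~$\Theta$. For \emph{any} choice of $\kappa$ and $\lambda$, the usual completion of squares shows that the cost of~\eqref{eq:policy} exceeds the optimal centralized cost by
\begin{equation}\label{eq:excess}
\mathcal E=\sum_t\ee\bigl|\Omega^{1/2}(\hat K-K)\rv d\bigr|^2,
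\qquad\text{where}\quad \rv d_+\eqt\hat A\rv d+(\hat L-L)\rv n,\quad\rv d_0=0.
\end{equation}

\paragraph{Main assumption.}
The four Riccati recursions converge to limits at which $A+BK$, $A+LC$, $A_M$ and $A_J$ have all their eigenvalues in the open unit disc. See~\cite{sgg} for sufficient conditions.

\medskip
We call the limiting eigenvalues of $A+BK$ and $A+LC$ the \emph{centralized poles}. The limiting eigenvalues $\mu_1,\dots,\mu_{n_1}$ of $A_M$ and $\nu_1,\dots,\nu_{n_2}$ of $A_J$ are the \emph{local poles}. In the coordinates $(\hat{\rv z},\rv d,\rv x-\rv z)$ the closed loop is block triangular, and so is $\hat A$. The centralized and local poles are therefore all the poles of the steady-state closed loop.

Let $r_0$ be the square of their largest modulus. The derivative of a Riccati map at its limit is $X\mapsto A_\textup{cl}XA_\textup{cl}^\tp$, where $A_\textup{cl}$ is the closed-loop matrix or its transpose. Hence after $k$ steps each recursion is within $O(r^k)$ of its limit, for every $r>r_0$. Also, the transition matrices of the four time-varying closed-loop matrices decay exponentially, uniformly in $T$.

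\boxit{\begin{problem}[Settling rate]\label{prob:rate}
Let $r_\star$ be the infimum of all $r\in(0,1]$ for which there are constant matrices $\hat K_\infty,\hat L_\infty$ and a constant $c$ such that
\[
\|\hat K_t-\hat K_\infty\|+\|\hat L_t-\hat L_\infty\|\le c\,(r^t+r^{T-t})
\qquad\text{for all }0\le t<T.
\]
Bound $r_\star$, and determine when the poles alone keep it away from $1$.
\end{problem}}

For the centralized gains $K$ and $L$, the corresponding rate is at most $r_0$.

\section{Structural results}\label{sec:structure}

\subsection{Strength of the coupling}

The coupling in~\eqref{eq:bvp} is built from an estimation factor and a control factor. For $0\le t\le k<T$, define
\[
e_{k,t}:=\theta_k^{-1/2}C_{11}A_M(k,t)\Delta_t^{1/2},\qquad
f_{k,t}:=\Phi_{k+1}^{1/2}A_J(k+1,t+1)B_{22}\,\omega_t^{-1/2}.
\]

\begin{lem}\label{lem:factors}
The matrices $\Delta$ and $\Phi$ are positive semidefinite, and
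\begin{equation}\label{eq:diss}
\bmat{A_M\\C_{11}}\Delta\bmat{A_M\\C_{11}}^\tp\leqt\bmat{\Delta_+&0\\0&\theta},\qquad
\bmat{A_J&B_{22}}^\tp\Phi_+\bmat{A_J&B_{22}}\leqt\bmat{\Phi&0\\0&\omega}.
\end{equation}
Moreover, there is a $\delta>0$, independent of $T$, such that
\begin{equation}\label{eq:gram}
\sum_{k=t}^{T-1}e_{k,t}^\tp e_{k,t}\le(1-\delta)I\quad\text{for all }t,\qquad
\sum_{t=0}^{k}f_{k,t}f_{k,t}^\tp\le(1-\delta)I\quad\text{for all }k.
\end{equation}
\end{lem}

\begin{proof}
Transposing the data, reversing time and exchanging the players turns the control statements into the estimation statements, so we prove the latter. These do not involve the inputs, which we set to zero.

The vector $\rv d^1_t$ is the difference between the predictions of $\rv x^1_t$ from $\rv y_{0:t-1}$ and from $\rv y^1_{0:t-1}$. It has covariance $\Delta_t$, and it is independent of $\rv y^1_{0:t-1}$ and of $\rv n_t,\rv n_{t+1},\dots$. Let $\rv m$ be Player~1's innovation, which is white with covariance $\theta$. With $\Lambda:=ME_1^\tp-E_1^\tp L$, subtracting the two Kalman filters gives
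\begin{equation}\label{eq:d1}
\rv d^1_+\eqt A_M\rv d^1+\Lambda\rv n,\qquad \rv m\eqt C_{11}\rv d^1+E_1^\tp\rv n.
\end{equation}
Since $\rv d^1_{t+1}$ and $\rv m_t$ are independent, taking their joint covariance proves~\eqref{eq:diss}.

Now fix $t$ and stack the outputs of~\eqref{eq:d1} as $\rv m_{t:T-1}=\mathcal O\rv d^1_t+\mathcal T\rv n_{t:T-1}$. Then
\begin{equation}\label{eq:stack}
\diag(\theta_k)=\mathcal O\Delta_t\mathcal O^\tp+\mathcal T\diag(\Theta_k)\mathcal T^\tp.
\end{equation}
Write $A_L:=A+LC$. Triangularity gives $E_1^\tp A_L=A_ME_1^\tp-\Lambda C$ and $E_1^\tp C=C_{11}E_1^\tp$. So if~\eqref{eq:d1} is started from $E_1^\tp x$ at time $t$ and driven by $n_k=-CA_L(k,t)x$, its output is zero. This says that $\mathcal O=\mathcal T\mathcal O_LE_1$, where $\mathcal O_L$ stacks the matrices $CA_L(k,t)$.

The matrices $\mathcal O_L$ and $\Delta_t$ are uniformly bounded, and $\Theta_k\ge V$. Hence $\mathcal O\Delta_t\mathcal O^\tp\le c\,\mathcal T\diag(\Theta_k)\mathcal T^\tp$. By~\eqref{eq:stack}, $\mathcal O\Delta_t\mathcal O^\tp\le\frac{c}{1+c}\diag(\theta_k)$, which is the first inequality in~\eqref{eq:gram}.
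\end{proof}

\begin{lem}\label{lem:solve}
Replace the terms of~\eqref{eq:bvp} that do not involve the unknowns by arbitrary forcing sequences, and allow arbitrary boundary values. The resulting system has a unique solution. Its $\ell^2$ norm is at most $c$ times the $\ell^2$ norm of these data, with $c$ independent of $T$.
\end{lem}

\begin{proof}
Solve for $\Psi$ forward and $\Pi$ backward, and substitute into the other two equations. In the variables $\tilde\kappa_t:=\omega_t^{1/2}\kappa_t\Delta_t^{1/2}$ and $\tilde\lambda_k:=\Phi_{k+1}^{1/2}\lambda_k\theta_k^{1/2}$, we obtain
\begin{equation}\label{eq:normal}
\tilde\kappa+\mathcal N\tilde\lambda=g_1,\qquad
\tilde\lambda+\mathcal N^*\tilde\kappa=g_2,\qquad
(\mathcal N\tilde\lambda)_t:=\sum_{k\ge t}f_{k,t}^\tp\tilde\lambda_ke_{k,t}.
\end{equation}
The norms of $g_1$ and $g_2$ are bounded by $c$ times the norm of the data, because the transition matrices decay exponentially. By Cauchy--Schwarz and~\eqref{eq:gram},
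\begin{equation}\label{eq:cs}
|\langle\tilde\kappa,\mathcal N\tilde\lambda\rangle|
=\Bigl|\sum_{t\le k}\langle\tilde\kappa_te_{k,t}^\tp,\,f_{k,t}^\tp\tilde\lambda_k\rangle\Bigr|
\le(1-\delta)\,|\tilde\kappa|\,|\tilde\lambda|.
\end{equation}
This bounds $\tilde\kappa$ and $\tilde\lambda$, and therefore $\kappa\Delta$ and $\Phi_+\lambda$. The right-hand sides of~\eqref{eq:bvp} involve the gains only through these two products, so all four unknowns are bounded as claimed. In particular, zero data force the zero solution. The system is square, so it is uniquely solvable.
\end{proof}

\subsection{Hidden modes}

From here to the end of Section~\ref{sec:bounds}, a Riccati quantity without a time index denotes its limit. Let
\begin{gather*}
e_k:=\theta^{-1/2}C_{11}A_M^k\Delta^{1/2},\qquad f_k:=\Phi^{1/2}A_J^kB_{22}\,\omega^{-1/2},\\
\rho_e^2:=\Bigl\|\sum_{k\ge0}e_k^\tp e_k\Bigr\|,\qquad
\rho_c^2:=\Bigl\|\sum_{k\ge0}f_kf_k^\tp\Bigr\|,\qquad \rho:=\rho_e\rho_c .
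\end{gather*}
By~\eqref{eq:gram}, $\rho_e<1$ and $\rho_c<1$. The number $\rho_e$ is the largest canonical correlation between $\rv d^1_t$ and Player~1's future innovations. It measures how much of Player~2's private knowledge Player~1 will eventually acquire. The number $\rho_c$ is its dual.

The symbol of $\mathcal N$ is the rational matrix function
\[
N(\zeta):\ \tilde\lambda\mapsto\sum_{k\ge0}\zeta^kf_k^\tp\tilde\lambda e_k .
\]
Up to constant left and right factors, it equals $(I-\zeta A_M^\tp\otimes A_J^\tp)^{-1}$. On the unit circle we have $N(1/\zeta)^\tp=N(\zeta)^*$, and $\|N(\zeta)\|\le\rho$ by the argument in~\eqref{eq:cs}.

The sequences $\zeta^t(\Psi,\Pi,\kappa,\lambda)$ that solve the homogeneous steady-state version of~\eqref{eq:bvp} form the kernel of
\[
\mathcal H(\zeta):\ (\Psi,\Pi,\kappa,\lambda)\mapsto
\bigl(\Psi-\zeta^{-1}G_0A_M^\tp,\ \ \Pi-A_J^\tp H_0,\ \
\kappa+\omega^{-1}B_{22}^\tp H_0,\ \ \lambda+G_0C_{11}^\tp\theta^{-1}\bigr),
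\]
where $G_0:=A_J\Psi+B_{22}\kappa\Delta$ and $H_0:=\zeta\Pi A_M+\Phi\lambda C_{11}$. Let $h:=\det\mathcal H$ and $p(\zeta):=\prod_{i,j}(1-\mu_i\nu_j\zeta)$. Eliminate $\Psi$ and $\Pi$ by a Schur complement, and use $\det(I-XY)=\det(I-YX)$ to move the square roots of $\Delta$ and $\Phi$. The result is
\begin{equation}\label{eq:h}
h(\zeta)=p(\zeta)\,p(1/\zeta)\,\det\bigl(I-N(\zeta)N(1/\zeta)^\tp\bigr).
\end{equation}
So $h(\zeta)=h(1/\zeta)$, and $h>0$ on the unit circle. Only $n_1n_2$ columns of $\mathcal H$ contain $\zeta$, so $h$ is a real polynomial in $\zeta+1/\zeta$ of degree at most $n_1n_2$. Consequently,
\begin{equation}\label{eq:factor}
h(\zeta)=h_0\prod_{l=1}^{n_1n_2}(1-\zeta_l\zeta)(1-\zeta_l/\zeta),\qquad h_0>0,\quad|\zeta_l|<1.
\end{equation}
We call the numbers $\zeta_l$ the \emph{hidden modes}. Since $h(1)\ne0$, the steady-state version of~\eqref{eq:bvp} has a unique solution. Using it in~\eqref{eq:policy}, together with the limiting Riccati gains, defines the \emph{steady-state controller}.

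\begin{thm}\label{thm:turnpike}
Under the main assumption, $r_\star\le\max\bigl(r_0,\max_l|\zeta_l|\bigr)$, and $\hat K_\infty,\hat L_\infty$ are the gains of the steady-state controller. For a fixed problem, the cost of this controller exceeds $\mathcal J_T$ by an amount that is bounded in $T$.
\end{thm}

\begin{proof}
Choose $r'<r<1$, both larger than the stated maximum. Let $\Upsilon_t$ be the difference between the solution of~\eqref{eq:bvp} and the steady-state solution. The coefficients of~\eqref{eq:bvp} differ from their limits by $O(r^t+r^{T-t})$. Hence $\Upsilon$ solves the system of Lemma~\ref{lem:solve} with forcing of this order and with bounded boundary values. So $\Upsilon$ is bounded uniformly in $t$ and $T$.

It follows that $\Upsilon$ also solves the \emph{constant-coefficient} system with forcing $O(r^t+r^{T-t})$. Extend $\Upsilon$ by zero to all integers. This adds bounded forcing at a bounded number of times next to $0$ and $T$. Taking transforms, $\Upsilon$ is the convolution of the forcing with the Laurent coefficients of $\mathcal H^{-1}$. By~\eqref{eq:factor}, $\mathcal H^{-1}$ is analytic on $r'\le|\zeta|\le1/r'$, so these coefficients are $O(r'^{\,|t|})$. Therefore $\Upsilon_t=O(r^t+r^{T-t})$.

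The optimal and steady-state closed loops are block triangular with uniformly exponentially stable diagonal blocks. Their coefficients differ by $O(r^t+r^{T-t})$, whose sum over $t$ is bounded. So the differences of their state covariances, and of their stage costs, also have bounded sums.
\end{proof}

For scalar subsystems, the hidden mode has a geometric description.

\begin{cor}\label{cor:cos}
Suppose $n_1=n_2=1$ and the local poles are nonzero. Write $|\mu_1|=e^{-\alpha}$, $|\nu_1|=e^{-\beta}$ and $|\zeta_1|=e^{-\gamma}$. Then
\begin{equation}\label{eq:cos}
\cosh\gamma=\rho^2\cosh(\alpha-\beta)+(1-\rho^2)\cosh(\alpha+\beta).
\end{equation}
That is, $\gamma$ is the third side of a hyperbolic triangle whose sides $\alpha$ and $\beta$ enclose the angle $2\arccos\rho$.
\end{cor}

\begin{proof}
Here $N(\zeta)=N(0)/(1-\mu_1\nu_1\zeta)$, where $N(0)$ has rank at most one and squared norm $\rho^2(1-\mu_1^2)(1-\nu_1^2)$. By~\eqref{eq:h},
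\[
h(\zeta)=(1-\rho^2)(1+\mu_1^2\nu_1^2)+\rho^2(\mu_1^2+\nu_1^2)-\mu_1\nu_1(\zeta+1/\zeta).
\]
Setting $h(\zeta_1)=0$ gives~\eqref{eq:cos}. Its right-hand side equals $\cosh\alpha\cosh\beta-(2\rho^2-1)\sinh\alpha\sinh\beta$.
\end{proof}

As $\rho$ goes from $0$ to $1$, the hidden mode moves from the product of the local poles to their quotient. It can approach the unit circle only if the two poles have the same modulus.

\section{Explicit bounds}\label{sec:bounds}

We now extend this observation to any dimension. Define the gap $\sigma\in(0,1]$ by
\[
1-\sigma^2:=\max_{|\zeta|=1}\|N(\zeta)\|^2 .
\]
The first result traps $h$ between two resultants. Its proof uses a variant of Hua's matrix identity~\cite{hua}. Related product formulas occur for angles between ARMA models~\cite{dd}.

\begin{thm}\label{thm:resultant}
Under the main assumption, for $|\zeta|=1$,
\begin{equation}\label{eq:res}
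\prod_{i,j}|\mu_i-\zeta\nu_j|^2\ \le\ h(\zeta)\ \le\ \prod_{i,j}|1-\zeta\mu_i\nu_j|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:gap}
\sigma\ \ge\ \max\Biggl\{\sqrt{1-\rho_e^2\rho_c^2},\ \
\prod_{i,j}\frac{\bigl||\mu_i|-|\nu_j|\bigr|}{1-|\mu_i\nu_j|}\Biggr\}.
\end{equation}
If the local poles are nonzero, write $|\mu_i|=e^{-\alpha_i}$, $|\nu_j|=e^{-\beta_j}$ and $|\zeta_l|=e^{-\gamma_l}$. Then
\begin{equation}\label{eq:triangle}
\sum_{i,j}|\alpha_i-\beta_j|\ \le\ \sum_l\gamma_l\ \le\ \sum_{i,j}(\alpha_i+\beta_j).
\end{equation}
\end{thm}

\begin{proof}
On the unit circle, $h=|p|^2\det(I-N^*N)$ and $N$ is a contraction. This proves the upper bound in~\eqref{eq:res}.

We prove the lower bound for all $\Delta,\Phi\ge0$ that satisfy the steady-state form of~\eqref{eq:diss}, with the other matrices held fixed. The admissible $\Delta$ form a convex set. It contains a positive definite matrix, namely a small multiple of the solution of $X-A_MXA_M^\tp=I$. The same holds for $\Phi$. By continuity, we may assume $\Delta,\Phi>0$. Set
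\[
A_e:=\Delta^{-1/2}A_M\Delta^{1/2},\qquad C_e:=e_0,\qquad
A_c:=\Phi^{1/2}A_J\Phi^{-1/2},\qquad B_c:=f_0 .
\]
Then $e_k=C_eA_e^k$ and $f_k=A_c^kB_c$, and~\eqref{eq:diss} gives
\[
A_e^\tp A_e+C_e^\tp C_e\le I,\qquad A_cA_c^\tp+B_cB_c^\tp\le I .
\]
Append rows to $C_e$ and columns to $B_c$ so that both become equalities. Then $\sum e_k^\tp e_k=I$ and $\sum f_kf_k^\tp=I$, so the enlarged $N$ is still a contraction. It contains the original $N$ as a submatrix. Its singular values are thus no smaller, and $\det(I-N^*N)$ has not increased. It suffices to compute this determinant in the case of equality.

On complex $n_2\times n_1$ matrices, define the commuting operators $\mathcal UX:=\zeta A_c^\tp X$ and $\mathcal VX:=XA_e$, and let $\mathcal Z:=I-\mathcal U\mathcal V$. Then $N=\mathcal B\mathcal Z^{-1}\mathcal C$, where $\mathcal BX:=B_c^\tp X$ and $\mathcal C\tilde\lambda:=\tilde\lambda C_e$. The two equalities read $\mathcal B^*\mathcal B=I-\mathcal U^*\mathcal U$ and $\mathcal C\mathcal C^*=I-\mathcal V\mathcal V^*$. Commutativity gives
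\[
I-\mathcal U^*\mathcal U=\mathcal Z-(\mathcal U^*-\mathcal V)\mathcal U,\qquad
I-\mathcal V\mathcal V^*=\mathcal Z+\mathcal V(\mathcal U-\mathcal V^*),\qquad
\mathcal U\mathcal Z^{-1}\mathcal V=\mathcal Z^{-1}-I .
\]
Multiplying out, we find
\[
(I-\mathcal U^*\mathcal U)\mathcal Z^{-1}(I-\mathcal V\mathcal V^*)
=\mathcal Z^*-(\mathcal U^*-\mathcal V)\mathcal Z^{-1}(\mathcal U-\mathcal V^*).
\]
Therefore
\[
\det(I-N^*N)=\det\bigl(I-(\mathcal Z^*)^{-1}\mathcal B^*\mathcal B\,\mathcal Z^{-1}\mathcal C\mathcal C^*\bigr)
=\frac{|\det(\mathcal U-\mathcal V^*)|^2}{|\det\mathcal Z|^2}.
\]
The eigenvalues of $\mathcal U-\mathcal V^*$ are $\zeta\nu_j-\mu_i$, and $\det\mathcal Z=p(\zeta)$. This proves~\eqref{eq:res}.

The first bound in~\eqref{eq:gap} is $\|N\|\le\rho$. For the second, the eigenvalues of $I-N^*N$ lie in $(0,1]$, so the smallest is at least their product $h/|p|^2$. The list $(\mu_i)$ is closed under conjugation, so we may replace $\mu_i$ by $\bar\mu_i$ in the lower bound of~\eqref{eq:res}. Now apply the standard inequality
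\begin{equation}\label{eq:pseudo}
\biggl|\frac{a-b}{1-\bar ab}\biggr|\ge\frac{\bigl||a|-|b|\bigr|}{1-|ab|}\qquad\text{for }|a|,|b|<1 .
\end{equation}

Finally, suppose the local poles are nonzero. Then $N(\zeta)\to0$ as $\zeta\to\infty$. Comparing leading coefficients in~\eqref{eq:h} and~\eqref{eq:factor} gives $\sum\gamma_l=\sum(\alpha_i+\beta_j)+\log h_0$. The mean of $\log h$ over the unit circle is $\log h_0$. By Jensen's formula and~\eqref{eq:res}, it lies between $-2\sum\min(\alpha_i,\beta_j)$ and $0$. This is~\eqref{eq:triangle}.
\end{proof}

The next result converts the gap into a bound on every hidden mode. It also bounds the Green's function of~\eqref{eq:normal} in steady state, with no problem-dependent constant. We adapt the Chebyshev method of~\cite{dms} to rational symbols.

\begin{thm}\label{thm:time}
Under the main assumption, let $\tau_0:=\sum_{i,j}\tau(\mu_i\nu_j)$. Every hidden mode satisfies
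\begin{equation}\label{eq:time}
\tau(\zeta_l)\le\tau_0/\sigma .
\end{equation}
Moreover, define $r\in(0,1)$ by $\tau(r)=2\tau_0/\sigma$. The Fourier coefficients $\Xi_t$ of $(I-NN^*)^{-1}$ on the unit circle satisfy $\|\Xi_t\|\le2\sigma^{-2}r^{|t|}$.
\end{thm}

\begin{proof}
If $\sigma=1$, then $N=0$, the hidden modes are the products $\mu_i\nu_j$, and both claims are immediate. Otherwise let
\[
\mathcal X(\zeta):=\frac{2N(\zeta)N(1/\zeta)^\tp}{1-\sigma^2}-I,\qquad
b(\zeta):=\prod_{i,j}\frac{\zeta-\mu_i\nu_j}{1-\overline{\mu_i\nu_j}\,\zeta},\qquad
q:=\frac{1-\sigma}{1+\sigma}.
\]
The function $b\mathcal X$ is analytic on the closed unit disc. On the circle, $|b|=1$ and $\mathcal X$ is a Hermitian contraction. Let $\mathsf C_k$ be the $k$th Chebyshev polynomial. The maximum principle gives $\|b^k\mathsf C_k(\mathcal X)\|\le1$ throughout the disc. Wherever $|b(\zeta)|>q$, the Chebyshev generating series therefore converges, and it yields
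\begin{equation}\label{eq:cheb}
\bigl(I-N(\zeta)N(1/\zeta)^\tp\bigr)^{-1}
=\frac1\sigma\Bigl(I+2\sum_{k\ge1}q^k\,\mathsf C_k(\mathcal X(\zeta))\Bigr).
\end{equation}

Take $|\zeta|<1$ with $s:=\tau_0/\tau(\zeta)<\sigma$, and put $s_{ij}:=\tau(\mu_i\nu_j)/\tau(\zeta)$. These numbers sum to $s<1$, so $|\zeta|>|\mu_i\nu_j|$ for all $i,j$. By~\eqref{eq:pseudo},
\[
|b(\zeta)|\ge\prod_{i,j}\frac{|\zeta|-|\mu_i\nu_j|}{1-|\zeta\mu_i\nu_j|}
=\prod_{i,j}\frac{1-s_{ij}}{1+s_{ij}}\ge\frac{1-s}{1+s}>q .
\]
So none of the three factors in~\eqref{eq:h} vanishes at $\zeta$, which proves~\eqref{eq:time}.

On the circle $|\zeta|=r$ we have $s=\sigma/2$. Summing a geometric series bounds the norm of~\eqref{eq:cheb} there by $(2-\sigma^2)/\sigma^2$. Cauchy's estimate gives the bound on $\Xi_t$ for $t\le0$, and $\Xi_{-t}=\Xi_t^\tp$.
\end{proof}

The bound~\eqref{eq:time} cannot be improved by a constant factor. When $n_1=n_2=1$ and $\alpha=\beta$, we have $\sigma^2=1-\rho^2$ and $\tau_0=\coth\alpha$, and~\eqref{eq:cos} becomes $\sinh(\gamma/2)=\sigma\sinh\alpha$. Hence $\tau(\zeta_1)\ge\tau_0/(\sigma\cosh\alpha)$. The problems constructed in the next section realize every $\alpha>0$.

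\section{Resonant problems}\label{sec:resonance}

By~\eqref{eq:gap} and~\eqref{eq:time}, a hidden mode can be much slower than the poles only if $\rho_e$ and $\rho_c$ are both near~$1$ and the moduli of the local poles are poorly separated. We now show that such modes occur, and that they affect the gains and the cost.

All problems in this section have $Q=W=0$, $S=U=0$, $\Sigma_\init>0$ and $P_\final>0$, and the eigenvalues of $A$ lie outside the closed unit disc. The estimation recursion is then
\begin{equation}\label{eq:info}
\Sigma_+^{-1}\eqt A^{-\tp}(\Sigma^{-1}+C^\tp V^{-1}C)A^{-1},\qquad
A+LC\eqt\Sigma_+A^{-\tp}\Sigma^{-1},
\end{equation}
and similarly for the other three. In our problems $C$ and $C_{11}$ have full column rank, and $B$ and $B_{22}$ have full row rank. So the main assumption holds. The centralized poles are the reciprocals of the eigenvalues of $A$, and the local poles are those of $A_{11}$ and $A_{22}$.

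\begin{lem}\label{lem:scalar}
Suppose in addition that $n_1=n_2=1$, $A_{11}=A_{22}=a>1$, $A_{21}=g$, and $B_{22}=C_{11}=R_{22}=V_{11}=1$. Define
\[
X:=\Psi/\Gamma,\quad Y:=\Pi/F,\quad Z:=F\Gamma(X+Y),\quad
\xi:=\Sigma^{11}Y+\Sigma^{21},\quad\eta:=P^{22}X+P^{21}.
\]
Then~\eqref{eq:bvp} is equivalent to $\lambda\eqt-\Psi_+/a$ and $\kappa\eqt-\Pi/a$, together with
\begin{align}
\Gamma\bigl(a(X_+-X)-g\bigr)&\eqt-(Z-F\xi)/a,\label{eq:X}\\
F_+\bigl(a(Y-Y_+)-g\bigr)&\eqt-(Z_+-\Gamma_+\eta_+)/a.\label{eq:Y}
\end{align}
These equations imply
\begin{equation}\label{eq:Z}
Z_+-Z\eqt FF_+\xi-\Gamma\Gamma_+\eta_+ .
\end{equation}
\end{lem}

\begin{proof}
We have $A_M=a/(1+\Gamma)$, $\Gamma_+=a\Gamma A_M$ and $M=-\Gamma_+/a$. Dually, $A_J=a/(1+F_+)$, $F=aF_+A_J$ and $J=-F/a$. The first line of~\eqref{eq:bvp} says $G=a\Gamma X_+$ and $\lambda=MX_+$. The second says $H=aF_+Y$ and $\kappa=JY$. Substituting these into the definitions of $G$ and $H$ gives~\eqref{eq:X} and~\eqref{eq:Y}. To get~\eqref{eq:Z}, subtract $a\Gamma$ times~\eqref{eq:Y} from $aF_+$ times~\eqref{eq:X}, and use $a^2\Gamma=(1+\Gamma)\Gamma_+$ and $a^2F_+=(1+F_+)F$.
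\end{proof}

\subsection{A dichotomy for the gains}

\begin{thm}\label{thm:dichotomy}
Fix lists $\mu_1,\dots,\mu_{n_1}$ and $\nu_1,\dots,\nu_{n_2}$ of nonzero numbers, each closed under conjugation, and fix $r_1<1$ with $|\mu_i|,|\nu_j|\le r_1$. Consider all problems that satisfy the main assumption, have these local poles, and have centralized poles of modulus at most $r_1$. Over this class,
\[
\sup r_\star<1\qquad\text{if and only if}\qquad|\mu_i|\ne|\nu_j|\ \text{ for all }i,j .
\]
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:turnpike}, \eqref{eq:gap} and~\eqref{eq:time}. For necessity, suppose that both lists contain a number of modulus $1/a$.

Let $A=\diag(A_{11},A_{22})$ be real, with eigenvalues $1/\mu_i$ and $1/\nu_j$ in its two blocks. Choose it of the form $A=OD$, where $O=\diag(O_1,O_2)$ is orthogonal, $D$ is diagonal and positive, and $OD=DO$. Give Player~1 a cheap actuator, and Player~2 an accurate sensor, for every state:
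\[
B=\bmat{I&E_2},\qquad R=\diag(\eps I,I),\qquad
C=\bmat{E_1^\tp\\I},\qquad V=\diag(I,\eps I).
\]
Let $P_\final=D^2-I$. Select one coordinate of $\rv x^1$ and one of $\rv x^2$ at which $D$ equals $a$. Let $\Sigma_\init$ equal $D^2-I$, except that these two coordinates have covariance $(a^2-1)/2$. This problem belongs to the class. Its limiting $\Sigma$ and $P$ are block diagonal and $A_{21}=0$, so the steady-state values of $\kappa$ and $\lambda$ are zero.

Use the state $O^{-t}\rv x_t$, and rotate the inputs and measurements accordingly. This replaces $A$ by $D$, leaves the other data unchanged, and multiplies $\kappa_t$ and $\lambda_t$ by orthogonal matrices. Now~\eqref{eq:bvp} decouples entry by entry. The entry for the two selected coordinates is governed by Lemma~\ref{lem:scalar}, with $g=0$, $P^{21}=0$, and $\Gamma_t=F_t=a^2-1$ for all $t$. With $\Sigma$ and $P$ restricted to these two coordinates, \eqref{eq:X} and~\eqref{eq:Z} become
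\[
X_+-X\eqt-\frac{(a^2-1)(X+Y)-\xi}{a^2},\qquad
(X+Y)_+-(X+Y)\eqt\xi-\eta_+ .
\]
At $t=0$ we have $X_0=1/2$ and $\xi_0=(a^2-1)(X_0+Y_0)$, so $X_1=1/2$.

For $t\ge1$, \eqref{eq:info} shows that $\Sigma_t\le a^2\eps I$ and that the off-diagonal entry of $\Sigma_t^{-1}$ is $O(a^{-2t})$. Hence $\Sigma^{21}_t=O(\eps^2a^{-2t})$. Dually, $P_t\le a^2\eps I$ for $t\le T-1$. The vector $\varpi_t:=(X_t,\,X_t+Y_t)$ therefore satisfies
\[
\varpi_{t+1}=\biggl(\bmat{1&a^{-2}-1\\0&1}+O(\eps)\biggr)\varpi_t+O(\eps^2a^{-2t})
\qquad\text{for }1\le t\le T-2,
\]
uniformly in $t$ and $T$.

Fix $r\in(a^{-2},1)$. Choose a norm in which the inverse of the displayed unipotent matrix has norm less than $1/r$. For small $\eps$, we get $|\varpi_t|\le r^{-1}|\varpi_{t+1}|+O(\eps^2a^{-2t})$. Iterating gives $|\varpi_1|\le r^{1-t}|\varpi_t|+O(\eps^2)$. Since $X_1=1/2$, it follows for small $\eps$ that $|\varpi_t|\ge c\,r^t$ whenever $1\le t<T$. The selected entries of $\lambda_{t-1}$ and $\kappa_t$ are fixed nonzero multiples of $X_t$ and $Y_t$. Taking $t=\lfloor T/2\rfloor$ and $T\to\infty$ shows that $r_\star\ge r$.
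\end{proof}

\subsection{An exact law for the cost}

Consider two identical unstable systems in cascade, with $0<\eps\le1$:
\begin{equation}\label{eq:example}
A=\bmat{2&0\\1&2},\quad B=C=I,\quad R=\bmat{\eps&0\\0&1},\quad
V=\bmat{1&0\\0&\eps},\quad\Sigma_\init=P_\final=\eps I .
\end{equation}
Player~1 has a cheap input and a noisy sensor, and Player~2 has the reverse. This division of resources is familiar from Witsenhausen-type problems~\cite{ps}, but here the information is nested. Every closed-loop pole equals $1/2$, for every $\eps$.

From~\eqref{eq:info} and $A^{-k}=2^{-k}\left[\begin{smallmatrix}1&0\\-k/2&1\end{smallmatrix}\right]$, we obtain $\Gamma_t^{-1}=\tfrac13+4^{-t}(\tfrac1\eps-\tfrac13)$ and
\begin{equation}\label{eq:exric}
\eps\Sigma_t^{-1}=(A^{-t})^\tp A^{-t}+\sum_{k=1}^t(A^{-k})^\tp\bmat{\eps&0\\0&1}A^{-k}
\ \xrightarrow[t\to\infty]{}\ \bmat{\frac5{27}+\frac\eps3&-\frac29\\[1mm]-\frac29&\frac13}.
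\end{equation}
The problem is its own dual, so $F_t=\Gamma_{T-t}$, $P^{22}_t=\Sigma^{11}_{T-t}$ and $P^{21}_t=\Sigma^{21}_{T-t}$. All four recursions thus settle in $O(\log(1/\eps))$ steps. In the limit, $\Gamma=3$ and $\Sigma^{11}=27\eps/(1+9\eps)$, which gives $\rho_e^2=\rho_c^2=1/(1+9\eps)$. By Corollary~\ref{cor:cos}, the hidden mode is $e^{-\gamma}$, where
\[
\sinh\frac\gamma2=\frac34\sqrt{1-(1+9\eps)^{-2}},\qquad
\text{so that}\qquad\gamma^2\sim\frac{81}2\,\eps\quad\text{as }\eps\to0 .
\]

A \emph{time-invariant linear strategy} is one of the form $\rv u_t=\sum_{k=1}^t\mathsf G_k\rv y_{t-k}$ with lower-triangular matrices $\mathsf G_k$. We allow these matrices to depend on both $\eps$ and $T$.

\begin{thm}\label{thm:cost}
In~\eqref{eq:example}, let $\eps\to0$ and $T\to\infty$ so that $T/\log(1/\eps)\to\infty$ and $\gamma T/2\to\chi\in[0,\infty)$. Then the following hold, with the formulas extended by continuity to $\chi=0$.
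\begin{enumerate}
\item[(i)] If $t/T\to s\in(0,1)$, then $\displaystyle\frac{\kappa_t}T\to\frac38\,\frac{\sinh((2s-1)\chi)}{\chi\cosh\chi}$.
\item[(ii)] The optimal cost satisfies $\displaystyle\frac{\mathcal J_T}T\to3\Bigl(1-\frac{\tanh\chi}\chi\Bigr)$.
\item[(iii)] The steady-state controller has cost $(3+o(1))T$. Every time-invariant linear strategy has cost at least $(3-o(1))T$.
\end{enumerate}
\end{thm}

\begin{proof}
We first record some uniform bounds. The matrix in~\eqref{eq:exric} is bounded below, by its first term if $t\le1$ and by the terms $k=1,2$ otherwise. Hence $\Sigma_t$ and $P_t$ are $O(\eps)$. Since $R,V\ge\eps I$, the gains $K_t$ and $L_t$ are bounded, while $K^\tp\Omega=-A^\tp P_+$ and $\Theta L^\tp=-\Sigma A^\tp$ are $O(\eps)$. Also $\eps\le\Gamma_t,F_t\le3$, and $\eps T^2\to8\chi^2/81$.

\emph{Proof of (i).} Apply Lemma~\ref{lem:scalar} with $a=2$, $g=1$ and $X_0=Y_T=0$. Time reversal exchanges~\eqref{eq:X} and~\eqref{eq:Y}. By uniqueness, $X_t=Y_{T-t}$ and $Z_t=Z_{T-t}$.

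Let $t_*:=\lceil T/2\rceil$. For $t\le t_*$ we have, uniformly, $F_t=3+o(1)$ and $P^{22}_t=\eps(27+o(1))$. Put $\bar Y:=Y/T$, and eliminate $X$ using
\[
\Gamma\eta=P^{22}(Z/F-\Gamma Y)+\Gamma P^{21}.
\]
For $t<t_*$, equations~\eqref{eq:Y} and~\eqref{eq:Z} become
\begin{align*}
T(\bar Y_+-\bar Y)&=-\tfrac12+\tfrac1{12}Z_++o(1)\bigl(1+|\bar Y_+|+|Z_+|\bigr),\\
T(Z_+-Z)&=\eps T^2\bigl(c_t\bar Y+c_t'\bar Y_+\bigr)+o(1)\bigl(1+|Z_+|\bigr).
\end{align*}
Here $c_t:=FF_+\Sigma^{11}/\eps$ and $c'_t:=\Gamma\Gamma_+P_+^{22}/\eps$. Both are bounded, and both equal $243+o(1)$ outside the first $O(\log(1/\eps))$ steps. So this is a one-step scheme, with step size $1/T$, for
\begin{equation}\label{eq:ode}
\bar Y'=-\tfrac12+\tfrac1{12}Z,\qquad Z'=48\chi^2\,\bar Y .
\end{equation}
Its coefficients are bounded and their errors have average $o(1)$. The initial value is $Z_0=\eps F_0Y_0=o(1)\bar Y_0$. By the discrete Gronwall inequality, $(\bar Y_t,Z_t)$ is within $o(1)(1+|\bar Y_0|)$ of the solution of~\eqref{eq:ode} that starts from $(\bar Y_0,0)$, uniformly for $s=t/T\le t_*/T$. The first component of that solution is
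\[
\bar Y_0\cosh(2\chi s)-\frac{\sinh(2\chi s)}{4\chi}.
\]

At the midpoint, $Z_{t_*}=(9+o(1))(Y_{T-t_*}+Y_{t_*})$. Dividing by $T$ gives
\[
\bar Y_0\cosh\chi-\frac{\sinh\chi}{4\chi}=o(1)(1+|\bar Y_0|).
\]
So $\bar Y_0\to\tanh\chi/(4\chi)$. Uniformly for $t\le t_*$, we conclude that
\begin{equation}\label{eq:profile}
\bar Y_t=\frac{\sinh((1-2s)\chi)}{4\chi\cosh\chi}+o(1),\qquad
Z_t=6\Bigl(1-\frac{\cosh((1-2s)\chi)}{\cosh\chi}\Bigr)+o(1).
\end{equation}
By symmetry, the formula for $Z_t$ holds for all $t$. Since $Y_t=Z_t/(F_t\Gamma_t)-Y_{T-t}$, the formula for $\bar Y_t$ holds whenever $s$ stays away from $1$. Now (i) follows from $\kappa=-FY/2$.

\emph{Proof of (ii).} For $t\le t_*$, both $\Pi=FY$ and $\Psi=Z/F-\Gamma Y$ are $O(T)$. Since $\Psi_t=\Pi_{T-t}$, all of $\Psi,\Pi,\kappa,\lambda$ are $O(T)$ on the whole horizon.

Regard the expression $\mathcal E$ in~\eqref{eq:excess} as a function of $\kappa$, $\lambda$, $A_{21}$, $KE_1$ and $E_2^\tp L$, with all other quantities frozen. The process $\rv d^1$ does not depend on these five arguments, while $\rv d^2$ and $(\hat K-K)\rv d$ are jointly linear in them. So $\mathcal E$ is a homogeneous quadratic. By optimality, it is stationary in $\kappa$ and $\lambda$. Its gradients with respect to $\hat A_t$, $K_t$ and $L_t$ are
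\[
2\tilde P_+\hat A\tilde\Sigma,\qquad-2\Omega(\hat K-K)\tilde\Sigma,\qquad-2\tilde P_+(\hat L-L)\Theta .
\]
Euler's identity, with $A_{21}=1$, gives
\[
\mathcal E=\sum_t\Bigl(E_2^\tp\tilde P_+\hat A\tilde\Sigma E_1
-E_1^\tp K^\tp\Omega(\hat K-K)\tilde\Sigma E_1
-E_2^\tp\tilde P_+(\hat L-L)\Theta L^\tp E_2\Bigr).
\]
By Theorem~\ref{thm:known}, $(\hat K-K)\tilde\Sigma E_1$ and $E_2^\tp\tilde P_+(\hat L-L)$ are $O(T)$. The last two terms are therefore $O(\eps T)$. The first term equals
\begin{align*}
&(\Pi_+-P_+^{21})A_M\Delta+\Phi_+(1+\kappa+\lambda)\Delta+\Phi_+A_J(\Psi-\Sigma^{21})\\
&\qquad=\Gamma(H+F_+\kappa)+F_+A_J\Psi+O(\eps T)
\ =\ \tfrac12Z+O(\eps T).
\end{align*}
In the last step we used $H=-(1+F_+)\kappa$, $\kappa=-\Pi/2$ and $F_+A_J=F/2$.

The centralized cost is $\tr(P_0\Sigma_\init)+\sum_t\tr(\Sigma K^\tp\Omega K)=O(\eps^2T)$. Hence $\mathcal J_T=\frac12\sum_tZ_t+O(1)$, and (ii) follows by integrating~\eqref{eq:profile}.

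\emph{Proof of (iii).} In steady state, symmetry gives $X=Y$, and~\eqref{eq:X} gives $Z=6+3\xi$. So $X=\frac13+O(\eps)$, and $\kappa=\lambda=-\frac12+O(\eps)$. The closed-loop matrix is bounded and has all its eigenvalues at $1/2$, so its powers decay uniformly in $\eps$.

Both $L\Theta L^\tp$ and $K^\tp\Omega K$ are $O(\eps)$. It follows that $\rv x-\rv z$, $L\rv n$ and $E_2^\tp K\hat{\rv z}$ have variances $O(\eps)$. Up to errors of variance $O(\eps)$, we are left with
\[
\rv d^1_+\eqt\tfrac12\rv d^1-\tfrac32\rv v^1,\qquad
\rv d^2_+\eqt\tfrac12\rv d^2-\tfrac12\rv v^1,\qquad
\rv u^2\eqt-\tfrac12\rv d^1-\tfrac32\rv d^2=-\rv d^1 .
\]
The variance of this $\rv d^1_t$ is $3(1-4^{-t})$. The remaining terms of the cost total $O(\eps T)$, so the cost is $(3+o(1))T$.

Now take any time-invariant linear strategy whose cost is at most $3T$. Let $\phi_k$ and $\psi_k$ be the responses of $\rv x^1_k$ and $\rv u^2_k$ to a unit impulse in $\rv v^1_0$, and note that $\phi_0=\psi_0=0$. The response of $\rv x_T$ to this impulse is
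\[
\Bigl(\phi_T,\ \sum_{k<T}2^{T-1-k}(\phi_k+\psi_k)\Bigr).
\]
A unit value of $\rv x^1_0$ acts on Player~1's loop like the measurement error $2^t$. It therefore contributes $2^T+\sum_{k\le T}2^{T-k}\phi_k$ to $\rv x^1_T$. The terminal cost forces each of these three numbers to be $O(\sqrt T/\eps)$, which is $o(2^T)$. Combining them yields
\[
\sum_{k=1}^{T-1}2^{-k}\psi_k=1+o(1).
\]
By time invariance and Cauchy--Schwarz,
\[
\sum_t\ee(\rv u^2_t)^2\ \ge\ \sum_{k=1}^{T-1}(T-k)\psi_k^2
\ \ge\ (1+o(1))\biggl(\sum_{k=1}^{T-1}\frac{4^{-k}}{T-k}\biggr)^{-1}=(3-o(1))T .\qedhere
\]
\end{proof}

When $\log(1/\eps)\ll T\ll\eps^{-1/2}$, we have $\chi=0$. The optimal cost is then $o(T)$, so it beats every time-invariant linear strategy by an unbounded factor. Away from the two ends, the optimal gain is the ramp $\kappa_t=\frac34(t-T/2)+o(T)$, even though the Riccati gains have already settled. By contrast, if $T\to\infty$ first and $\eps\to0$ afterwards, Theorem~\ref{thm:turnpike} shows that the optimal cost per step tends to~$3$.

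The ramp has a simple explanation. If $\eps$ is neglected, Player~2's correction $\kappa\rv d^1+J\rv d^2$ vanishes when $\rv d^2=X\rv d^1$ and $Y=-X$. By~\eqref{eq:X}, maintaining this relation requires $X_+A_{11}-A_{22}X=A_{21}$. At resonance, this Sylvester equation has no constant solution, but it has one that grows linearly. The growth costs of order $\eps X^2$ per step, so it stops paying off after about $\eps^{-1/2}$ steps.

\section{Concluding remarks}\label{sec:conclusion}

The two-player LQG problem has time scales that do not appear among its closed-loop poles. They belong to the equations that divide the work between the players: Player~2 may act at once on its private information, or leave the task to Player~1, who learns part of it later. For nonzero local poles, this trade-off can extend over arbitrarily long times exactly when Player~1's estimator and Player~2's regulator share a decay rate. Resonance is not generic, but it holds automatically for self-dual problems.

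Our results have three limitations. Theorem~\ref{thm:turnpike} is an upper bound, since particular boundary data need not excite the slowest hidden mode. When both $A_M$ and $A_J$ are singular, the second bound in~\eqref{eq:gap} is zero, and we have not determined when the poles alone control the settling rate. Finally, the cost law of Theorem~\ref{thm:cost} is proved only for the family~\eqref{eq:example}. It would also be interesting to find the resonance condition for the longer chains of~\cite{tp}.

\end{document}
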